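\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\prob}[1]{\mathsf{Pr}\left[#1\right]}
\newcommand{\expv}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Ls}{\Lambda^{\mathrm{s}}}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}:}

\title{The Price of Bounded Independence\\ in Random Sampling for the MSF Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
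Sample every edge of an $n$ node weighted graph independently with probability $p$, and let $F$ be the minimum spanning forest (MSF) of the sample. Karger, Klein and Tarjan proved that, in expectation, at most $n/p$ edges of the graph are $F$-light. In models with small bandwidth, such as the Node Congested Clique, the sample has to come from a short shared seed, so it is only $k$-wise independent. We ask how the number of $F$-light edges depends on $k$.

We show that for every even $k \geq 4$ the expected number of $F$-light edges is at most
$$\left(1+\bigO\left(\frac{\log k}{k}\right)\right)\cdot\frac{n^{1+2/k}}{p}.$$
On multigraphs with $p \leq 1/2$ this is tight up to a constant factor for $k = 4, 6, 10$, and under the girth conjecture of Erdős it is tight for every fixed even $k\geq 4$. Without any conjecture, and also for simple graphs, $\Theta(\log n)$-wise independence is necessary and sufficient for the bound $\bigO(n/p)$.

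\noindent The other contributions are:
\begin{itemize}
\item an inequality that compares two-terminal connectivity under a $k$-wise independent sample and under a fully independent sample of a lower rate,
\item a version of the lemma for $k = \bigO(\log n)$ that holds with high probability,
\item a counterexample to the component-wise bound used in earlier analyses with bounded independence, together with a node-wise bound that does hold.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A well known remark of von Neumann reads:

``Any one who considers arithmetical methods of producing random digits is, of course, in a state of sin.''

\noindent A distributed algorithm often has no alternative. If it samples edges, then both endpoints of an edge have to agree on the outcome, and they may be unable to afford a message per edge. The usual solution is to broadcast a random polynomial of degree $k-1$, which the nodes evaluate on the identifiers of their edges. The resulting decisions are $k$-wise independent, and the seed fits in $\bigO(k)$ messages of $\bigO(\log n)$ bits.

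Nowicki \cite{Nowicki} takes this approach to the Minimum Spanning Forest (MSF) problem in the Node Congested Clique \cite{Augustine}, following the work of Pemmaraju and Sardeshmukh \cite{PS} on the Congested Clique. Both algorithms rest on the sampling lemma of Karger, Klein and Tarjan (KKT) \cite{KKT}: the MSF of a sample of rate $p$ rules out, in expectation, all but $n/p$ edges of the graph. The edges that remain are called $F$-light.

The proof of that lemma reveals the coins one at a time, and it needs every coin to be independent of all earlier ones. With a short seed this fails almost immediately. The papers \cite{PS,Nowicki} therefore argue differently, for $k = \Theta(\log n)$. Here we treat $k$ as a parameter and ask for the whole trade-off: \emph{how many $F$-light edges can a $k$-wise independent sample leave?} We are not aware of earlier work that asks for it.

The answer is governed by the girth problem. Passing to $k$-wise independence, for even $k \geq 4$, costs a factor of $\bigO(n^{2/k})$, with an absolute constant. In the worst case it costs at least a constant times the largest average degree of a graph without cycles of length at most $k$. The girth conjecture says precisely that these two quantities have the same order.

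\subsection{Related results}
\label{ss:related}

\paragraph{The sampling lemma with little randomness}
Pettie and Ramachandran \cite{PR} obtain MSF algorithms that use very few random bits by changing the KKT algorithm. Knudsen and Thorup \cite{KT} show that backwards analysis, which gives another proof of the lemma, needs linear entropy when it is used as a black box. They state as open whether the KKT sample can be generated from $o(n)$ bits. Our bound shows in particular that $\bigO(\log^2 n)$ bits are enough.

For $k = \Theta(\log n)$, a total of $n \cdot \mathrm{polylog}(n)/p$ light edges is stated in \cite{PS}, and a total of $\bigO(n/p)$ for $p = 1/\log n$ is used in \cite{Nowicki}. Both are derived from a bound on the number of light edges that leave a single component of Borůvka's algorithm. We show in Section \ref{s:local} that this component-wise bound is false, even under full independence. The two totals are nevertheless correct, as they follow from Theorems \ref{t:main} and \ref{t:tail}.

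\paragraph{Connectivity under bounded independence}
Alon and Nussboim \cite{AN} study $k$-wise independent samples of the complete graph, and Benjamini, Gurel-Gurevich and Peled \cite{BGP} study percolation on grids and trees. The work closest to ours is that of Doron, Murtagh, Vadhan and Zuckerman \cite{DMVZ}. They show that $k$-wise independent sampling gives a spectral sparsifier if the probability of each edge exceeds its effective resistance by a factor $\Theta(n^{2/k}\log n)$. They also give a lower bound from graphs of high girth, which we adapt in Section \ref{ss:girth}. Putterman, Vadhan and Zaripov \cite{PVZ} show that $\bigO(\log m)$-wise independent sampling of rate $1/2$ keeps a graph with $m$ edges connected if its minimum cut is at least a large constant times $\log m$.

Thus the exponent $2/k$ and the role of girth already appear in \cite{DMVZ}. We expect that applying their theorem to prefixes of the weight order would give our upper bound up to polylogarithmic factors. However, the guarantee in \cite{DMVZ,PVZ} is that \emph{all} connections survive. The bound $\bigO(n/p)$ also concerns samples of constant average degree, which typically have many components, so it calls for an argument that treats each pair of nodes separately.

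\paragraph{Borrowed techniques}
The damping of high degree terms by noise is used with bounded independence in \cite{HLV,FK}; for us the noise occurs only in the analysis. Bounding a probability by the square of a low degree polynomial is the method of Bazzi and Razborov \cite{Bazzi,Razborov}. Flows are the standard witnesses in the span program for connectivity \cite{BR}. The counting argument in Lemma \ref{l:resistance} is a variant of the determinant argument for online leverage scores \cite{CMP}.

\subsection{Samples with bounded independence}

Let $E$ be a finite set and $p \in (0,1)$. A random set $X \subseteq E$ is a \emph{$(k,p)$-sample} if
\begin{itemize}
\item $\prob{f \in X} = p$ for every $f \in E$,
\item the events $f \in X$, for any at most $k$ distinct elements $f$, are mutually independent.
\end{itemize}
Equivalently, $\prob{S \subseteq X} = p^{|S|}$ whenever $|S| \leq k$. We write $Y_q$ for the fully independent sample of rate $q$, and we identify subsets of $E$ with vectors in $\set{0,1}^E$.

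\subsection{Light edges}

Let $G = (V,E)$ be a weighted multigraph without loops on $n \geq 2$ nodes. Ties between weights are broken in a fixed way, so the edges are totally ordered. For $y \subseteq E$ and $e \in E$, let $y_{<e}$ be the set of edges of $y$ that are lighter than $e$.

Let $F$ be the MSF of $(V,y)$. An edge $e$ of $G$ is \emph{$F$-light} if its endpoints are not connected in $F_{<e}$. By Kruskal's algorithm, $F_{<e}$ and $y_{<e}$ have the same components. Hence the set of $F$-light edges is
$$L(y) = \set{e \in E \ :\ \text{the endpoints of $e$ are not connected in } y_{<e}}.$$
It contains both $F$ and the MSF of $G$.

\begin{problem}
Let $\Lambda_k(n,p)$ be the supremum of $\expv{|L(X)|}$ over all weighted multigraphs on $n$ nodes and all $(k,p)$-samples $X$ of their edges. Let $\Ls_k(n,p)$ be the same supremum over simple graphs. Determine how these quantities depend on $k$.
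\end{problem}

\section{High level description of the results}

The paper has four parts. Throughout, $t = \lfloor k/2 \rfloor$, and logarithms are binary.

\subsection{A comparison inequality}
In Section \ref{s:tools} we consider two fixed nodes. Suppose that a fully independent sample of rate $q \leq p$ usually connects them with effective resistance at most $\tau$. We show that every $(k,p)$-sample then usually connects them too, with an additional error of order $n \tau t (q/p)^t$ (Theorem \ref{t:comparison}).

The proof writes the electrical flow in $Y_q$ as a polynomial in the coins, transfers it to rate $p$, and truncates it to degree $t$. The truncation depends on the edge, and it is chosen so that the new flow still uses only sampled edges. Flow conservation is violated, but the mean square of the violation is determined by $2t$-wise independence, and it is small.

\subsection{The sampling lemma}
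In Section \ref{s:kkt} we apply the inequality to every edge, with a rate $q$ chosen for that edge. This gives the main result (Theorem \ref{t:main}): for $k \geq 4$,
$$\Lambda_k(n,p) \leq \left(1+\bigO\left(\frac{\log t}{t}\right)\right)\frac{n^{1+1/t}}{p}.$$
As $k \to \infty$ we recover the KKT bound, including its constant. On simple graphs, $\bigO(\delta^{-1}\log n)$-wise independence gives at most $(1+\delta)n/p$ light edges with high probability, for every fixed $\delta \in (0,1)$ (Theorem \ref{t:tail}).

\subsection{Lower bounds}
In Section \ref{s:lower} we show that $\Lambda_k(n,p) = \Theta(n^{1+1/t}/p)$ for $p \leq 1/2$ and $k \in \set{4,5,6,7,10,11}$. For the other fixed $k \geq 4$ the matching lower bound is conditional on the girth conjecture. Unconditionally, we get the exponent $1+1/(k+1)$, already on simple graphs. Consequently, the bound $\bigO(n/p)$ holds if and only if $k = \Omega(\log n)$ (Corollary \ref{c:threshold}).

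\subsection{Distribution of the light edges}
In Section \ref{s:local} we show that a single Borůvka component can have $\Omega(n)$ light edges. On the other hand, with high probability the light edges can be assigned to their endpoints so that each node gets $\bigO(\log n/p)$ of them.

\section{Basic tools}
\label{s:tools}

\subsection{Known results}

All edges have resistance one. The effective resistance between two nodes is the minimum of $\sum_a \varphi_a^2$ over all unit flows $\varphi$ between them, and it is $\infty$ if they are not connected. We use three standard facts \cite{LP}:
\begin{itemize}
\item adding edges does not increase effective resistance;
\item a finite effective resistance is smaller than the number of nodes;
\item in a connected multigraph, adding an edge between two nodes at effective resistance $R$ multiplies the number of spanning trees by $1+R$.
\end{itemize}

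\begin{lemma}[\cite{KKT}]
\label{l:kkt}
We have $\expv{|L(Y_q)|} \leq n/q$. For every positive integer $M$, we have $\prob{|L(Y_q)| \geq M} \leq \prob{\mathsf{Bin}(M,q) < n}$.
\end{lemma}
\begin{proof}
Reveal the coins in the order of weights. Whether an edge is light is known before its own coin is revealed, so each light edge is sampled with probability $q$ independently of the past. The sampled light edges form a forest, so there are fewer than $n$ of them.
\end{proof}

\begin{lemma}
\label{l:amplify}
Let $\mathcal{D}$ be a family of subsets of $E$ that is closed under taking subsets. Then $\prob{Y_q \in \mathcal{D}}$ is non-increasing in $q$, and $\prob{Y_{jq} \in \mathcal{D}} \leq \prob{Y_q \in \mathcal{D}}^j$ for every positive integer $j \leq 1/q$.
\end{lemma}
\begin{proof}
Samples of different rates can be coupled so that the one of higher rate contains the other. The union of $j$ independent copies of $Y_q$ is a fully independent sample of rate at most $jq$. It belongs to $\mathcal{D}$ only if each of the copies does.
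\end{proof}

\subsection{Comparing bounded independence with full independence}

For the high probability bound we need to let one coin control several edges.

\begin{definition}
A \emph{switching network} over $E$ is a multigraph with two distinct terminals $u,v$, in which every edge $a$ has a label $\ell(a) \in E$. For $y \subseteq E$, let $R(y)$ be the effective resistance between $u$ and $v$ in the subgraph formed by the edges with labels in $y$.
\end{definition}

\begin{theorem}
\label{t:comparison}
Consider a switching network with $\nu$ nodes, in which each label occurs on at most $\mu$ edges. Let $X$ be a $(2t,p)$-sample of $E$, where $t \geq 1$. For all $0 < q \leq p$ and $\tau > 0$,
$$\sqrt{\prob{R(X) = \infty}} \ \leq\ \sqrt{\prob{R(Y_q) > \tau}} + \sqrt{\frac{\nu \mu \tau t}{2}\left(\frac{q}{p}\right)^t}.$$
\end{theorem}

\begin{proof}
For $r \in \set{p,q}$ and $S \subseteq E$, let
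$$z^r_S(y) = \prod_{f \in S}\left(1-\frac{y_f}{r}\right), \qquad \sigma_r = \frac{1-r}{r}.$$
Under $Y_r$ the functions $z^r_S$ form an orthogonal basis, and $\expv{z^r_S(Y_r)^2} = \sigma_r^{|S|}$. So each function $g$ on $\set{0,1}^E$ has a unique expansion $g = \sum_S \widehat g(S) z^q_S$, and
\begin{equation}
\label{e:parseval}
\expv{g(Y_q)^2} = \sum_S \sigma_q^{|S|}\, \widehat g(S)^2.
\end{equation}
A product $z^p_S z^p_T$ with $|S|,|T| \leq t$ depends on at most $2t$ coordinates. Therefore
\begin{equation}
\label{e:orth}
\expv{z^p_S(X)\, z^p_T(X)} = \mathbf{1}[S=T]\cdot\sigma_p^{|S|} \qquad \text{for } |S|,|T| \leq t.
\end{equation}
Since $q \leq p$, we also have $\sigma_p \leq (q/p)\,\sigma_q$.

\paragraph{The flow}
Orient the edges of the network arbitrarily. Let $b_a \in \mathbb{R}^\nu$ be the vector with $1$ at the tail of $a$, $-1$ at its head, and $0$ elsewhere. Let $b$ be the vector with $1$ at $u$, $-1$ at $v$, and $0$ elsewhere. Put $D(y) = \mathbf{1}[R(y) > \tau]$.

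If $D(y) = 0$, let $\varphi(y)$ be a unit flow from $u$ to $v$ that uses only edges with labels in $y$ and satisfies $\sum_a \varphi_a(y)^2 \leq \tau$. If $D(y) = 1$, let $\varphi(y) = 0$. In both cases $\sum_a \varphi_a(y) b_a = (1-D(y))\, b$. Comparing coefficients, we get
\begin{equation}
\label{e:conservation}
\sum_a \widehat\varphi_a(S)\, b_a = \left(\mathbf{1}[S = \emptyset] - \widehat D(S)\right) b \qquad \text{for every } S \subseteq E.
\end{equation}
Let $f = \ell(a)$. The function $\varphi_a$ vanishes when $y_f = 0$, and for such $y$ we have $z^q_{S \cup \set{f}}(y) = z^q_S(y)$. By uniqueness of the expansion in the remaining coordinates,
\begin{equation}
\label{e:support}
\widehat\varphi_a(S) + \widehat\varphi_a(S \cup \set{f}) = 0 \qquad \text{for every } S \not\ni f.
\end{equation}

\paragraph{The truncation}
For an edge $a$ with label $f$ and for $x \subseteq E$, define
$$\Phi_a(x) = \sum_{S\,:\ |S \setminus \set{f}| \leq t-1} \widehat\varphi_a(S)\, z^p_S(x).$$
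The coefficients come from rate $q$, while the basis is that of rate $p$. The sets in this sum split into pairs $S$, $S \cup \set{f}$ with $f \notin S$. If $x_f = 0$, the two terms of each pair cancel by \eqref{e:support}. Thus
\begin{equation}
\label{e:vanish}
\Phi_a(x) = 0 \qquad \text{whenever } \ell(a) \notin x.
\end{equation}
The same sum runs over all sets of size at most $t-1$, and over the sets of size exactly $t$ that contain $\ell(a)$. Applying \eqref{e:conservation} to the sets of the first kind gives
\begin{equation}
\label{e:defect}
\sum_a \Phi_a(x)\, b_a = (1-P(x))\, b + W(x),
\end{equation}
where
$$P(x) = \sum_{|S| \leq t-1} \widehat D(S)\, z^p_S(x), \qquad W(x) = \sum_{|S| = t} z^p_S(x) \sum_{a\,:\ \ell(a) \in S} \widehat\varphi_a(S)\, b_a.$$

\paragraph{The two error terms}
By \eqref{e:orth}, the inequality $\sigma_p \leq \sigma_q$, and \eqref{e:parseval},
\begin{equation}
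\label{e:P}
\expv{P(X)^2} = \sum_{|S| \leq t-1} \sigma_p^{|S|}\, \widehat D(S)^2 \leq \expv{D(Y_q)^2} = \prob{R(Y_q) > \tau}.
\end{equation}
Each inner sum in $W$ has at most $\mu t$ terms, and $\|b_a\|^2 \leq 2$ in the Euclidean norm. By \eqref{e:orth}, the Cauchy--Schwarz inequality, and \eqref{e:parseval},
\begin{equation}
\label{e:W}
\begin{split}
\expv{\|W(X)\|^2} &\leq 2 \mu t\, \sigma_p^t \sum_{|S| = t} \sum_a \widehat\varphi_a(S)^2 \\
&\leq 2 \mu t \left(\frac{q}{p}\right)^t \sum_a \expv{\varphi_a(Y_q)^2} \leq 2 \mu t \tau \left(\frac{q}{p}\right)^t.
\end{split}
\end{equation}

\paragraph{A cut forces a large error}
Suppose that $R(x) = \infty$. In the subgraph formed by the edges with labels in $x$, consider the component of $u$. Let $h \in \mathbb{R}^\nu$ be $1/2$ on this component and $-1/2$ elsewhere. Then $\langle h,b \rangle = 1$, and $\langle h,b_a \rangle = 0$ whenever $\ell(a) \in x$. Together with \eqref{e:vanish}, this shows that the left side of \eqref{e:defect} is orthogonal to $h$. Hence $1 = P(x) - \langle h, W(x) \rangle$. As $\|h\| = \sqrt{\nu}/2$, every $x \subseteq E$ satisfies
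$$\mathbf{1}[R(x) = \infty] \leq |P(x)| + \frac{\sqrt{\nu}}{2}\, \|W(x)\|.$$
Put $x = X$. The theorem follows from the triangle inequality in $L_2$, \eqref{e:P} and \eqref{e:W}.
\end{proof}

\section{The sampling lemma under bounded independence}
\label{s:kkt}

The main result of the paper is the following.

\begin{theorem}
\label{t:main}
Let $t \geq 2$, and let $X$ be a $(2t,p)$-sample of the edges of a weighted multigraph on $n$ nodes. Then
$$\expv{|L(X)|} \leq \left(1+\frac{130}{t}\right)\left(1+\frac{1}{t}\right)(3t^5)^{1/t}\cdot\frac{n^{1+1/t}}{p} = \left(1+\bigO\left(\frac{\log t}{t}\right)\right)\frac{n^{1+1/t}}{p}.$$
\end{theorem}

\subsection{Top level description}

A direct combination of Theorem \ref{t:comparison} with Lemma \ref{l:kkt} loses in the exponent for two reasons. First, Lemma \ref{l:kkt} provides only connectivity, so we would have to take $\tau = n$. We fix this in Section \ref{ss:resistance}, by showing that the lemma remains almost unchanged if we ask for small resistance. Second, we would pay the same error term for every edge of $G$. We fix this in Section \ref{ss:rates}, by using a lower rate $q$ for the edges whose endpoints are easier to connect.

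For $e \in E$ and $y \subseteq E$, let $R_e(y)$ be the effective resistance between the endpoints of $e$ in $(V,y_{<e})$. Thus $e \in L(y)$ if and only if $R_e(y) = \infty$. Define
$$\pi_e(q) = \prob{R_e(Y_q) > 4t}.$$
The family $\set{y : R_e(y) > 4t}$ is closed under taking subsets, so Lemma \ref{l:amplify} applies to $\pi_e$.

\subsection{Edges of large resistance}
\label{ss:resistance}

\begin{lemma}
\label{l:resistance}
For $t \geq 2$ and $q \in (0,1)$, we have $\sum_{e \in E} \pi_e(q) \leq (1+1/t)\, n/q$.
\end{lemma}

\begin{proof}
Let $B(y) = \set{e \in y : R_e(y) > 4t}$. The value $R_e(Y_q)$ is independent of the event $e \in Y_q$, so $\expv{|B(Y_q)|} = q \sum_e \pi_e(q)$. It suffices to show that $|B(y)| \leq (1+1/t)\,n$ for every $y$.

Start from the empty graph on $V$ and insert the edges of $B = B(y)$ in the order of weights. We track the number of maximal spanning forests, which is initially $1$. There are two kinds of insertions.
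\begin{itemize}
\item The edge joins two components. The number does not change. Let $\alpha < n$ be the number of such edges.
\item The edge $e$ closes a cycle. The number is multiplied by $1+R_e(B) \geq 1+R_e(y) > 1+4t$. Let $\beta$ be the number of such edges.
\end{itemize}
Every maximal spanning forest of $B$ omits exactly $\beta$ edges of $B$. So, if $\beta \geq 1$,
$$(1+4t)^\beta \leq \binom{\alpha+\beta}{\beta} \leq \left(\frac{3(\alpha+\beta)}{\beta}\right)^{\beta}.$$
It follows that $\beta \leq 3\alpha/(4t-2) \leq \alpha/t$, and $|B| = \alpha + \beta \leq (1+1/t)\,n$.
\end{proof}

\subsection{Choosing a rate for each edge}
\label{ss:rates}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix an edge $e$. Apply Theorem \ref{t:comparison} to the network $(V,E_{<e})$, in which each edge is its own label and the terminals are the endpoints of $e$. Here $\nu = n$ and $\mu = 1$, and we take $\tau = 4t$. Using $(x+y)^2 \leq (1+1/t)x^2 + (1+t)y^2$ and $2t^2(1+t) \leq 3t^3$, we get for all $q \leq p$
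$$\prob{e \in L(X)} \leq \left(1+\frac1t\right)\pi_e(q) + 3t^3 n \left(\frac{q}{p}\right)^t.$$
Set $p_0 = p\,(3t^5 n)^{-1/t}$ and $M = (1+1/t)\,n/p_0$. Since $t \geq 2$,
\begin{equation}
\label{e:edge}
\prob{e \in L(X)} \leq \left(1+\frac1t\right)\pi_e(q) + \frac{1}{t^2}\left(\frac{q}{p_0}\right)^2 \qquad \text{for all } q \leq p_0.
\end{equation}

The \emph{level} of $e$ is the smallest integer $i \geq 0$ with $\pi_e(2^{-i}p_0) > 1/2$. It exists, because $\pi_e(q) \to 1$ as $q \to 0$. By monotonicity, every edge of level at most $i$ has $\pi_e(2^{-i}p_0) > 1/2$. Hence, by Lemma \ref{l:resistance}, at most $2^{i+1}M$ edges have level at most $i$. Let $i_0$ be the integer with $8t \leq 2^{i_0} < 16t$, and note that $i_0 \geq 4$.

\paragraph{Levels up to $i_0$}
There are at most $32tM$ such edges, and for them we use \eqref{e:edge} with $q = p_0$. By Lemma \ref{l:resistance}, their total contribution to $\expv{|L(X)|}$ is at most
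$$\left(1+\frac1t\right)M + \frac{32tM}{t^2} = \left(1+\frac{33}{t}\right)M.$$

\paragraph{Levels above $i_0$}
An edge of level $i > i_0$ has $\pi_e(2^{1-i}p_0) \leq 1/2$. For this edge we take $q = 2i \cdot 2^{1-i}p_0$, which is at most $p_0$. Lemma \ref{l:amplify} gives $\pi_e(q) \leq 4^{-i}$, so by \eqref{e:edge}
$$\prob{e \in L(X)} \leq \left(\frac32 + \frac{16 i^2}{t^2}\right)4^{-i}.$$
Since $\sum_{i \geq 1} i^2 2^{-i} = 6$, these edges together contribute at most
$$\sum_{i > i_0} 2^{i+1}M\left(\frac32 + \frac{16 i^2}{t^2}\right)4^{-i} \leq \left(\frac{3}{2^{i_0}} + \frac{192}{t^2}\right)M \leq \frac{97}{t}M.$$

Adding the two contributions gives $\expv{|L(X)|} \leq (1+130/t)M$, as claimed.
\end{proof}

\subsection{A bound that holds with high probability}

The event that there are few light edges is itself a two-terminal connectivity event, in a network of polynomial size. This lets us transfer the tail bound of Lemma \ref{l:kkt}.

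\begin{theorem}
\label{t:tail}
There is an absolute constant $C$ with the following property. Let $G$ be simple, let $\delta,\varepsilon \in (0,1)$, and let $X$ be a $(k,p)$-sample of its edges with $k \geq C\delta^{-1}\log(n/\varepsilon)$. Then
$$\prob{|L(X)| > (1+\delta)\frac{n}{p}} \leq \varepsilon + 2\exp\left(-\frac{\delta^2 n}{12}\right).$$
\end{theorem}

\begin{proof}
Let $m = |E| \leq n^2$ and $M = \lfloor (1+\delta)n/p \rfloor + 1$. We may assume that $M \leq m$ and $\delta \geq 1/n$, as otherwise the claim is trivial.

We have $|L(y)| < M$ if and only if at least $m-M+1$ of the $m$ statements ``$e \notin L(y)$'' are true. Valiant \cite{Valiant} proved that majority has a monotone formula of polynomial size. By fixing inputs, every non-constant threshold function of $m$ variables has a monotone formula with $m^{\bigO(1)}$ leaves. Take such a formula for the threshold $m-M+1$, and turn it into a switching network:
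\begin{itemize}
\item a leaf ``$e \notin L(y)$'' becomes a fresh copy of the network $(V,E_{<e})$, with the endpoints of $e$ as terminals;
\item a conjunction becomes a series composition, and a disjunction a parallel composition.
\end{itemize}
The network has $\nu,\mu \leq n^{\bigO(1)}$. Moreover, the conditions $R(y) = \infty$, $R(y) > \nu$ and $|L(y)| \geq M$ are equivalent. Theorem \ref{t:comparison} with $\tau = \nu$ and $q = (1-\delta/4)p$ gives
$$\prob{|L(X)| \geq M} \leq 2\,\prob{|L(Y_q)| \geq M} + n^{\bigO(1)}\, t \exp(-\delta t/4).$$
We have $t\exp(-\delta t/8) \leq 8/\delta \leq 8n$, so the last term is at most $\varepsilon$ if $C$ is large enough. Finally, $Mq \geq (1+\delta)(1-\delta/4)n \geq (1+\delta/2)n$. By Lemma \ref{l:kkt} and the Chernoff bound,
\[
\prob{|L(Y_q)| \geq M} \leq \exp\left(-\frac{(Mq-n)^2}{2Mq}\right) \leq \exp\left(-\frac{\delta^2 n}{12}\right). \qedhere
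\]
\end{proof}

\section{Lower bounds}
\label{s:lower}

The constructions in this section colour the nodes with two colours and sample only monochromatic edges, an idea from \cite{AN,DMVZ}. Every bichromatic edge is then light, whatever the weights are. We use the following observation: under a uniformly random colouring, the edges of a forest are monochromatic independently, each with probability $1/2$.

\subsection{Graphs of high girth}
\label{ss:girth}

Let $\gamma(n,k)$ be the largest number of edges in a simple $n$ node graph that has no cycle of length at most $k$. The girth conjecture \cite{Erdos} states that $\gamma(n,2t+1) = \Omega(n^{1+1/t})$ for every fixed $t$. It is known for $t \in \set{1,2,3,5}$, see \cite{Benson,Wenger}. The next theorem is the construction of \cite{DMVZ}, extended to rates below $1/2$.

\begin{theorem}
\label{t:girth}
For $p \leq 1/2$, we have $\Lambda_k(n,p) \geq \gamma(n,k)/(8p)$ and $\Ls_k(n,p) \geq \gamma(n,k)/2$.
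\end{theorem}

\begin{proof}
Take a graph $\Gamma$ that attains $\gamma(n,k)$, and replace each of its edges by a bundle of $s$ parallel edges, where $sp \leq 1/2$. A fully independent sample of rate $p$ from one bundle is non-empty with probability $\beta = 1-(1-p)^s \leq 1/2$.

Colour the nodes uniformly at random. From a bichromatic bundle we take nothing. From each monochromatic bundle, independently, we take nothing with probability $1-2\beta$, and otherwise we take a fully independent sample of rate $p$ conditioned on being non-empty.

Within one bundle the result is distributed exactly as a fully independent sample of rate $p$. Any at most $k$ edges of $\Gamma$ form a forest, so the samples of any at most $k$ bundles are independent. Hence we have a $(k,p)$-sample. The expected number of bichromatic edges is $s\gamma(n,k)/2$. The two bounds follow by taking $s = \lfloor 1/(2p) \rfloor \geq 1/(4p)$ and $s = 1$.
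\end{proof}

\begin{corollary}
\label{c:tight}
Let $k \in \set{4,5,6,7,10,11}$ and $p \leq 1/2$. Then $\Lambda_k(n,p) = \Theta(n^{1+1/\lfloor k/2 \rfloor}/p)$, and for constant $p$ the same holds for $\Ls_k(n,p)$. Under the girth conjecture, both statements hold for every fixed $k \geq 4$.
\end{corollary}

\begin{remark}
Since $\gamma(n,3) = \lfloor n^2/4 \rfloor$, a $3$-wise independent sample of a simple graph may leave $\Omega(n^2)$ light edges. Also, Theorems \ref{t:main} and \ref{t:girth} together give $\gamma(n,2t) = \bigO(n^{1+1/t})$. So Theorem \ref{t:main} contains both the KKT lemma and, up to an absolute constant, the Moore bound.
\end{remark}

\subsection{Simple graphs and small rates}

The factor $1/p$ in Theorem \ref{t:girth} comes from parallel edges. To get this factor in a simple graph, we first sample independently, which leaves few short cycles. We then contract these cycles and colour the contracted graph.

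\begin{theorem}
\label{t:simple}
For $k \geq 2$, $n \geq 2k^2$ and $p \leq 1/4$,
$$\Ls_k(n,p) \geq \min\set{\frac{n^2}{20},\ \frac{n^{1+1/(k+1)}}{1000\,p}}.$$
\end{theorem}

\begin{proof}
For a simple graph $G$, define a sample $X$ as follows.
\begin{enumerate}
\item Let $H$ be a fully independent sample of rate $2p$.
\item Start with the partition of $V$ into singletons. Consider the multigraph obtained from $H$ by contracting the parts and deleting loops. While it has a cycle of length between $2$ and $k$, merge the parts on one such cycle, chosen by a fixed rule.
\item Colour the final parts uniformly at random. An edge of $H$ between two parts goes to $X$ if it is monochromatic. An edge of $H$ inside a part goes to $X$ according to its own fair coin.
\end{enumerate}
Given $H$, any at most $k$ edges of $H$ between different parts form a forest in the contracted multigraph. Thus $\prob{S \subseteq X} = (2p)^{|S|}2^{-|S|} = p^{|S|}$ for $|S| \leq k$, and $X$ is a $(k,p)$-sample. All sampled edges are monochromatic. So, given $H$, each edge of $G$ between different parts is light with probability at least $1/2$.

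Now let $G$ be a random graph on $n$ nodes, with each pair present independently with probability $\rho = \min\set{1,\, n^{-k/(k+1)}/(50p)}$. Then each pair is in $H$ independently with probability $\theta = 2p\rho \leq n^{-k/(k+1)}/25$.

\paragraph{The parts are small}
At all times, a part with $s$ nodes spans at least $(s-1)\frac{k}{k-1}$ edges of $H$. This follows by induction, because merging $l \leq k$ parts brings in at least $l \geq (l-1)\frac{k}{k-1}$ new edges. For $s \geq k^2$ we have $(s-1)\frac{k}{k-1} \geq s(1+1/k)$.

If some part reaches size $k^2$, then the first one to do so has size $s \leq k^3$. It spans at least $j = \lceil s(1+1/k) \rceil$ edges. For a given $s \leq n$ with $k^2 \leq s \leq k^3$, the probability that some $s$ nodes span $j$ edges of $H$ is at most
$$\binom{n}{s}\binom{\binom{s}{2}}{j}\theta^j \leq \left(\frac{\eu n}{s}\right)^s\left(\frac{\eu s\theta}{2}\right)^j.$$
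As $s^{1/k} \leq k^{3/k} \leq 3$, we have
$$\frac{\eu n}{s}\left(\frac{\eu s\theta}{2}\right)^{1+1/k} \leq \eu\, s^{1/k}\left(\frac{\eu}{50}\right)^{1+1/k} \leq \frac{3\eu^2}{50} < \frac12.$$
In particular $\eu s\theta/2 < 1$, so the probability above is at most $2^{-s}$. Summing over $s \geq k^2 \geq 4$, we see that with probability at least $7/8$ all parts have fewer than $k^2$ nodes.

\paragraph{Counting light edges}
In that case, at least $n(n-k^2)/2 \geq n^2/4$ pairs of nodes lie in different parts. Given $H$, each pair is an edge of $G$ with probability at least $\frac{\rho-\theta}{1-\theta} \geq \rho/2$. Therefore, averaging also over $G$,
$$\expv{|L(X)|} \geq \frac78\cdot\frac{n^2}{4}\cdot\frac{\rho}{2}\cdot\frac12 \geq \frac{n^2\rho}{20}.$$
Some fixed graph $G$ achieves at least this value, which is the bound in the theorem.
\end{proof}

Theorems \ref{t:main} and \ref{t:simple} determine the amount of independence that the KKT lemma needs.

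\begin{corollary}
\label{c:threshold}
Let $p = p(n) \leq 1/4$ satisfy $np \to \infty$, and let $k = k(n)$. Then $\Ls_k(n,p) = \bigO(n/p)$ if and only if $k = \Omega(\log n)$. The same holds for $\Lambda_k(n,p)$.
\end{corollary}

\subsection{The failure probability}

For constant $\delta$, the dependence of $k$ on $\varepsilon$ in Theorem \ref{t:tail} cannot be improved either.

\begin{theorem}
For every positive integer $A$ there are a constant $c > 0$ and arbitrarily large simple graphs with the following property. For $p = 1/2$ and every $k$, some $(k,p)$-sample $X$ satisfies $\prob{|L(X)| \geq An/p} \geq c^k$.
\end{theorem}

\begin{proof}
Let $d = 16A$. By a theorem of Erdős and Sachs \cite{ES}, for every $g \geq 3$ there is a $d$-regular graph of girth at least $g$ on $n \leq d^g$ nodes. Let $\mathcal{S}$ be the family of non-empty sets of at most $k$ edges in which all degrees are even. A set in $\mathcal{S}$ with $j$ edges splits into at most $j/g$ cycles. It is determined by their lengths ($2^j$ choices at most), their starting nodes ($n^{j/g} \leq d^j$ choices) and their steps ($d^j$ choices). Hence $|\mathcal{S}|+1 \leq 2(2d^2)^k$.

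Draw $X$ from one of the following $|\mathcal{S}|+1$ distributions, chosen uniformly:
\begin{itemize}
\item the set of monochromatic edges of a uniformly random colouring;
\item for $S \in \mathcal{S}$, a uniformly random set of edges conditioned on $|S \setminus X|$ being odd.
\end{itemize}
Let $T$ be a non-empty set of at most $k$ edges, and consider the expectation of $(-1)^{|T \setminus X|}$. Under the first distribution it equals $\mathbf{1}[T \in \mathcal{S}]$, and under the distribution for $S$ it equals $-\mathbf{1}[T = S]$. Under the mixture it is therefore $0$, so $X$ is a $(k,1/2)$-sample.

The graph has $8An$ edges. Under the first distribution half of them are bichromatic in expectation, so at least $2An = An/p$ are bichromatic with probability at least $1/3$. The overall probability is at least $\frac16(2d^2)^{-k}$.
\end{proof}

\section{Distribution of the $F$-light edges}
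\label{s:local}

A distributed algorithm also needs to know where the light edges are. Run Borůvka's algorithm on the sample. For a component $C$ that is present at the start of some phase and has an outgoing sampled edge, let $L_C$ be the set of edges of $G$ that leave $C$ and are lighter than all sampled edges leaving $C$.

Lemma 3.2 of \cite{PS} asserts that, with high probability, $|L_C| = \bigO(\log^3 n/p)$ for all $C$. Lemma 5.7 of \cite{Nowicki} asserts $|L_C| = \bigO(\log n)$ for $p = 1/\log n$. (The numbers refer to the arXiv versions.) Both proofs treat the set of edges leaving $C$ as fixed. From the second phase on, however, $C$ depends on the sample.

\subsection{Components can have many light edges}

\begin{theorem}
\label{t:counter}
For every $n = 3s+2$ there is a simple weighted graph on $n$ nodes with the following property. For every $(4,p)$-sample with $p \leq 1/2$, including the fully independent one, with probability $1-\bigO(1/(p^2n))$ some component $C$ of the second phase has $|L_C| \geq s/4$.
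\end{theorem}

\begin{proof}
Take two nodes $u,v$ and three disjoint sets $A,B,Z$ of $s$ further nodes each. Join $u$ to $A \cup Z$, and join $v$ to $B \cup Z$. The edges incident to $Z$ are heavier than all the others. By Chebyshev's inequality, each of the following fails with probability $\bigO(1/(p^2 s))$:
\begin{itemize}
\item some edge from $u$ to $A$ and some edge from $v$ to $B$ are sampled;
\item some node of $Z$ has both its edges sampled;
\item at least $s/4$ edges from $u$ to $A$ are not sampled.
\end{itemize}
Assume that all three hold. In the first phase, $u$ selects an edge to $A$, $v$ selects an edge to $B$, and each node of $Z$ selects at most one of its two edges. So the component $C$ of $u$ after this phase does not contain $v$. By the second property, $C$ has an outgoing sampled edge.

A node of $A$ belongs to $C$ exactly when its edge is sampled. Hence every sampled edge leaving $C$ is incident to $Z$, and every unsampled edge from $u$ to $A$ belongs to $L_C$.
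\end{proof}

For $p = 1/\log n$ this gives $|L_C| = \Omega(n)$ with probability $1-o(1)$, contrary to both lemmas.

\subsection{A node-wise bound}

The load is balanced if each edge is charged to a suitable endpoint instead of a component.

\begin{theorem}
\label{t:nodewise}
For every $c \geq 1$ there is a constant $C$ with the following property. For every simple weighted graph and every $p$, there is a set $B \subseteq E$ such that:
\begin{itemize}
\item the edges of $B$ can be assigned to their endpoints so that each node gets at most $C\log n/p$ of them;
\item every $(k,p)$-sample $X$ with $k \geq C\log n$ satisfies $\prob{L(X) \subseteq B} \geq 1-n^{-c}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $j = \lceil (c+3)\log n \rceil$, $q = p/(2j)$, and $B = \set{e : \prob{e \in L(Y_q)} > 1/2}$.

Let $U \subseteq V$ be non-empty. An edge inside $U$ that is light in $G$ is also light in $G[U]$, with respect to the restricted sample. By Lemma \ref{l:kkt} for $G[U]$, the set $U$ spans at most $2|U|/q$ edges of $B$. So every induced subgraph of $(V,B)$ has a node of degree at most $4/q = 8j/p$. We obtain the assignment by repeatedly removing such a node and giving it its remaining edges.

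Let $e \notin B$. By Lemma \ref{l:amplify}, $\prob{e \in L(Y_{p/2})} \leq 2^{-j}$. Theorem \ref{t:comparison} for the network $(V,E_{<e})$, with $\tau = n$ and rate $p/2$, gives
$$\prob{e \in L(X)} \leq 2\cdot 2^{-j} + n^2 t\, 2^{-t}.$$
If $C$ is large enough, the sum over the at most $n^2/2$ edges outside $B$ is at most $n^{-c}$.
\end{proof}

\section{Conclusions}

The KKT lemma survives bounded independence at a cost of $\bigO(n^{1/\lfloor k/2 \rfloor})$, and a smaller exponent for any $k \geq 4$ would disprove the girth conjecture. In the Node Congested Clique, this means that a seed of $\bigO(1/\varepsilon)$ messages leaves $\bigO(n^{1+\varepsilon}/p)$ light edges in expectation, and a seed of $\bigO(\log n)$ messages leaves $\bigO(n/p)$.

Our results count the light edges, but they do not say how to find them. The recovery procedures of \cite{PS,Nowicki} rely on the component-wise bound, and we make no claim about the round or message complexity of those algorithms. It would be interesting to know whether Theorem \ref{t:nodewise} can take its place. We also leave open the exact order of $\Ls_k(n,p)$ for constant $k$ and polynomially small $p$.

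\begin{thebibliography}{99}

\bibitem{AN} N.~Alon and A.~Nussboim. $k$-wise independent random graphs. In \emph{FOCS}, 2008. arXiv:0804.1268.

\bibitem{Augustine} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and C.~Scheideler. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019. arXiv:1805.07294.

\bibitem{Bazzi} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem{BR} A.~Belovs and B.~Reichardt. Span programs and quantum algorithms for $st$-connectivity and claw detection. In \emph{ESA}, 2012.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{Benson} C.~T. Benson. Minimal regular graphs of girths eight and twelve. \emph{Canad. J. Math.}, 18, 1966.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.

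\bibitem{DMVZ} D.~Doron, J.~Murtagh, S.~Vadhan, and D.~Zuckerman. Spectral sparsification via bounded-independence sampling. In \emph{ICALP}, 2020. arXiv:2002.11237.

\bibitem{Erdos} P.~Erdős. Extremal problems in graph theory. In \emph{Theory of Graphs and its Applications (Smolenice, 1963)}, 1964.

\bibitem{ES} P.~Erdős and H.~Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{FK} M.~A. Forbes and Z.~Kelley. Pseudorandom generators for read-once branching programs, in any order. In \emph{FOCS}, 2018.

\bibitem{HLV} E.~Haramaty, C.~H. Lee, and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM J. Comput.}, 47(2), 2018.

\bibitem{KKT} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.

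\bibitem{KT} M.~B.~T. Knudsen and M.~Thorup. The entropy of backwards analysis. In \emph{SODA}, 2018. arXiv:1704.04509.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Nowicki} K.~Nowicki. Random sampling applied to the MSF problem in the Node Congested Clique model. arXiv:1807.08738, 2018.

\bibitem{PS} S.~V. Pemmaraju and V.~B. Sardeshmukh. Super-fast MST algorithms in the Congested Clique using $o(m)$ messages. In \emph{FSTTCS}, 2016. arXiv:1610.03897.

\bibitem{PR} S.~Pettie and V.~Ramachandran. Randomized minimum spanning tree algorithms using exponentially fewer random bits. \emph{ACM Trans. Algorithms}, 4(1), 2008.

\bibitem{PVZ} A.~Putterman, S.~Vadhan, and V.~Zaripov. Bounded-independence sampling of edges for combinatorial graph properties. In \emph{CCC}, 2026. arXiv:2603.25095.

\bibitem{Razborov} A.~Razborov. A simple proof of Bazzi's theorem. \emph{ACM Trans. Comput. Theory}, 1(1), 2009.

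\bibitem{Valiant} L.~G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5(3), 1984.

\bibitem{Wenger} R.~Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. \emph{J. Combin. Theory Ser. B}, 52(1), 1991.

\end{thebibliography}

\end{document}
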